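# Convex optimal control of heterogeneous subsystems on delocalized networks: Spectral decomposition in the large-network limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon, discrete-time stochastic control of linear subsystems coupled through a symmetric matrix. The subsystems have independent, identically distributed parameters and convex input constraints. Their costs are convex, of quadratic growth, and strongly convex in the input. Eigenvectors do not decouple such a problem. We show that a spectral decomposition nevertheless holds in the large-network limit, provided that the coupling matrix has bounded norm, asymptotically constant row sums and delocalized powers. The matrix may be deterministic and of full rank. The optimal centralized cost per subsystem converges to the value of a problem with one subsystem, driven by a finite-dimensional Gaussian signal, and one linear response per eigenvalue. These parts are tied by a constraint on the mean and two covariance inequalities per time step. They decouple in a dual problem that has no gap. The solution gives a causal protocol that is asymptotically $\varepsilon$-optimal with a number of exchanges independent of the network size. The row-sum and delocalization conditions are necessary for the limit formula to hold for all such models, and convexity cannot be dropped.

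## I. Introduction

### A. Motivation

The design and implementation of a network controller should not become harder as the network grows. For identical linear subsystems with quadratic costs, a change of coordinates achieves this. The idea is familiar from spatially invariant systems [2]. Gao and Mahajan [1] carried it out for an arbitrary symmetric coupling matrix $M$, obtaining the optimal control from one small Riccati equation per distinct eigenvalue.

The change of coordinates fails once the subsystems differ, an actuator saturates, or a cost is not quadratic. These features are simple in node coordinates, while the coupling is simple in eigenvector coordinates. Heterogeneous subsystems are the first future direction listed in [1]. For them, the eigenvalues of a finite network need not even determine stability [3].

Existing limit theories avoid the difficulty in two ways. Mean-field and graphon methods [4], [5] and their non-asymptotic extensions [6], [7] treat couplings that average out. For example, the error bound of Jackson and Lacker [6] for pairwise interactions among $n$ agents is proportional to $\operatorname{Tr}(M^2)/n$. It vanishes only if almost all eigenvalues tend to zero. Theories for sparse networks [8], [9] keep the graph itself in the limit.

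Neither covers networks in which each subsystem has many neighbors and $M$ retains a nontrivial spectrum, as happens with weights of order $1/\sqrt{\text{degree}}$. There the network field stays random and reacts to the subsystem's own actions. This paper treats that regime.

The idea of replacing a network by one site and a spectral density comes from dynamical mean-field theory [10]. Rigorous versions exist for static convex programs with random matrices [11]–[13], including randomly signed deterministic matrices [14]. They also exist for prescribed polynomial iterations on deterministic matrices [15]. These results either fix the algorithm or let the optimizer see all the data. A control problem asks for the best of all non-anticipative laws. To our knowledge, its value in this regime has not been identified before.

### B. Contributions of this paper

We assume linear dynamics, a finite horizon, and parameters drawn independently across nodes. The conditions on the cost and the network are (A1)–(A3) below.

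- **Value.** The optimal centralized cost converges to the value of a single-subsystem problem that sees only the eigenvalue distribution and the row sum of $M$. An exact dual separates that subsystem from the eigenvalues (Theorem 1).
- **Synthesis.** A protocol using local data and a bounded number of multiplications by $M$ comes within any $\varepsilon$ of the centralized optimum as $n\to\infty$ (Theorem 2).
- **Scope.** The limit formula holds for all models satisfying (A1) only if the network satisfies (A2) and (A3) (Theorem 3). With binary inputs, the spectrum does not determine the limit.

The main new step is a causal matching condition between one subsystem and the eigenvalues, with an averaging argument showing that the condition is exact (Lemmas 1 and 2). No fixed-point iteration is assumed to converge.

Several tools are borrowed. The protocol has the form of orthogonal approximate message passing [16], [17]. Hilbert-space models of random matrices appear in [18]. The Appendix adapts the tree expansions of [15], [19], a bound of Mingo and Speicher [20], and the convergence of Hilbert spaces in [21].

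### C. Notations and definitions

We write $\mathbf 1$ for the vector of ones, $A^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. A random vector $\eta$ is *white* if $\mathbb E\eta\eta^\top=I$.

Square-integrable random arrays $F=(F_i)_{i\le n}$ form a Hilbert space $\mathcal H_n$ with $\langle F,F'\rangle=\frac1n\sum_i\mathbb E F_iF_i'$. Vector-valued arrays are treated componentwise. For a matrix polynomial $h(\lambda)=\sum_k h_k\lambda^k$, we put $h(M)F=\sum_k h_kM^kF$.

## II. System model and problem formulation

### A. System model

There are $n$ subsystems, coupled by a real symmetric matrix $M=M_n=[m_{ij}]$ with $\|M\|\le1$. Limits are taken as $n\to\infty$, possibly along a subsequence. Time is $t\in\{0,\dots,T\}$.

Subsystem $i$ receives exogenous data $\xi_i(0),\dots,\xi_i(T)$, and all the $\xi_i(t)$ are independent standard Gaussians. It has a parameter $\theta_i(t)$ in a compact subset of a Euclidean space and a square-integrable disturbance $w_i(t)\in\mathbb R^{d_x}$. Both are measurable functions of $\xi_i(0),\dots,\xi_i(t)$, with the same functions for every $i$.

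Since these functions are arbitrary, the Gaussian law is only a normalization. A parameter that is constant in time describes a heterogeneous population. One that varies can describe failures or prices.

The state starts at $x_i(0)=w_i(0)$ and obeys
$$
x_i(t+1)=Ax_i(t)+Bu_i(t)+Dx_i^{\mathcal G}(t)+Eu_i^{\mathcal G}(t)+w_i(t+1), \tag{1}
$$
where $A,B,D,E$ are continuous functions of $\theta_i(t)$. With $z_i=(x_i,u_i)$, the network field is
$$
y_i=(x_i^{\mathcal G},u_i^{\mathcal G})=\sum_j m_{ij}z_j. \tag{2}
$$
We stack all times, so that $z_i,y_i\in\mathbb R^m$ with $m=(T+1)(d_x+d_u)$, and write $v_i=(z_i,y_i)$.

### B. System performance and control objective

A control is *admissible* if it is square integrable, each $u_i(t)$ lies in a given nonempty closed convex set $U\subseteq\mathbb R^{d_u}$, and $u(t)$ depends only on the data of all subsystems up to time $t$. Controls may also use independent random numbers drawn up to time $t$. By convexity, this does not lower the optimal cost.

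The cost per subsystem is
$$
J_n(u)=\frac1n\mathbb E\sum_{t=0}^T\Big[\sum_i c_t\big(\theta_i(t),z_i(t),y_i(t)\big)+\sum_{i,j}\big(q(M)_{ij}\,x_i(t)^\top Q_tx_j(t)+r(M)_{ij}\,u_i(t)^\top R_tu_j(t)\big)\Big],
$$
where $q$ and $r$ are polynomials. The double sum is the coupled cost of [1]. Put $c=\sum_tc_t$, and let $S(\lambda)$ be block diagonal with blocks $q(\lambda)Q_t$ and $r(\lambda)R_t$. Then
$$
J_n(u)=\frac1n\sum_i\mathbb E\,c(\theta_i,v_i)+\langle z,S(M)z\rangle. \tag{3}
$$

**Problem 1.** Minimize $J_n$ over admissible controls. Denote the optimal cost by $J_n^*$.

### C. Assumptions on the model

**(A1)** The matrices $Q_t,R_t$ are positive semidefinite, and $q,r\ge0$ on $[-1,1]$. Each $c_t$ is continuous and bounded by a constant times $1+|z|^2+|y|^2$. For some $\kappa>0$, the function $c_t-\kappa|u|^2$ is nonnegative and convex in $(z,y)$.

Let $\lambda_0\in[-1,1]$, and let $\mu$ be a probability measure on $[-1,1]$ with moments $\mu_k$.

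**(A2)** $\frac1n|M\mathbf 1-\lambda_0\mathbf 1|^2\to0$.

**(A3)** For every $k\ge1$, $\ \frac1n\sum_{i,j}\big((M^k)_{ij}-\mu_k\delta_{ij}\big)^4\to0$.

We call (A3) *delocalization*. It implies that $\mu$ is the limiting eigenvalue distribution.

### D. Some remarks on the assumptions on the network

The following networks satisfy (A2) and (A3).

1. *Mean-field networks.* If (A2) holds and $\operatorname{Tr}M^2=o(n)$, then (A3) holds with $\mu=\delta_0$.

2. *Distance-regular graphs.* Let $M$ be a polynomial in the adjacency matrix $W$, with $\|M\|\le1$ and convergent row sum and eigenvalue distribution. Entries of $M^k$ depend only on distance, and rows have norm at most one. So (A3) holds if the smallest sphere of positive radius has size tending to infinity. For Paley graphs, $M=(2W+I-\mathbf 1\mathbf 1^\top)/\sqrt n$ gives $\mu=\frac12(\delta_{-1}+\delta_1)$.

3. *Expanders.* Take $d$-regular graphs whose degree and girth tend to infinity and whose eigenvalues on $\mathbf 1^\perp$ are at most $C\sqrt d$ in modulus. Counting walks in a tree gives (A3) for $M=(W-\frac dn\mathbf 1\mathbf 1^\top)/(C\sqrt d)$, with $\mu$ a semicircle law.

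4. *Generic eigenvectors.* Let $M=\frac{\lambda_0}n\mathbf 1\mathbf 1^\top+O\Lambda O^\top$. Here $O$ is a uniformly random orthonormal basis of $\mathbf 1^\perp$, and $\Lambda$ is a diagonal contraction with limiting distribution $\mu$. By concentration on the orthogonal group, entries of $M^k$ have fourth central moment $O(n^{-2})$. Hence (A3) holds in probability. In particular, deterministic examples exist for every $(\mu,\lambda_0)$.

If the absolute row sums of $M$ are bounded, (A3) forces $\mu$ to be a point mass. Nontrivial spectra therefore require many weights of both signs.

## III. Spectral decomposition of the system

### A. A limit network built from the spectrum

Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\mu$. There are finitely many if $\mu$ has finite support. Define *symbols* recursively as follows.

- Each pair $(t,k)$ with $0\le t\le T$ and $k\ge0$ is a *primitive* symbol of time $t$.
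- A *word* is a finite multiset of symbols, and its time is the largest of their times. It is *proper* unless it is empty or is a single copy of a derived symbol.
- For each proper word $\alpha$ and each $p_j$ with $j\ge1$, there is a *derived* symbol $[j,\alpha]$ with the time of $\alpha$.

Attach an independent standard Gaussian $X_\sigma$ to each symbol, and put $\xi(t)=X_{(t,0)}$. For a word $\alpha$, let $e_\alpha$ be the product of normalized Hermite polynomials in the $X_\sigma$, with degrees given by the multiplicities. These form an orthonormal basis of
$$
\mathcal H=L^2=\mathbb R\oplus\mathcal R\oplus\mathcal W,
$$
where $\mathcal R$ is spanned by the proper words and $\mathcal W$ by the derived variables.

Let $\mathcal F_t$ be generated by the symbols of time at most $t$, with conditional expectation $\mathbb E_t$. Put $\mathbb E_{-1}=\mathbb E$ and $\Delta_s=\mathbb E_s-\mathbb E_{s-1}$. Thus $\Delta_s$ projects on the words of time $s$. Put $\mathcal R_s=\Delta_s\mathcal R$ and $\mathcal W_s=\Delta_s\mathcal W$.

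The assignment $p_0\otimes e_\alpha\mapsto e_\alpha$, $p_j\otimes e_\alpha\mapsto X_{[j,\alpha]}$ is a unitary map from $L^2(\mu;\mathcal R)$ onto $\mathcal R\oplus\mathcal W$. Define $\mathbf M$ on this space as multiplication by $\lambda$, and set $\mathbf M1=\lambda_0$. Then $\mathbf M$ is a self-adjoint contraction that commutes with every $\mathbb E_t$.

For $F\in\mathcal H$, write $\lambda\mapsto F_s(\lambda)\in\mathcal R_s$ for the function corresponding to $\Delta_sF$. The $\mathcal R$-component of $\Delta_sF$ is $\int F_s\,d\mu$. For $z\in\mathcal H^m$ with mean $\bar z$,
$$
\langle z,S(\mathbf M)z\rangle=\bar z^\top S(\lambda_0)\bar z+\sum_s\int\mathbb E\big[z_s(\lambda)^\top S(\lambda)z_s(\lambda)\big]d\mu. \tag{4}
$$
For $h\in L^2(\mu)$ and $\eta\in\mathcal R_s$, let $h(\mathbf M)\eta$ correspond to $h(\lambda)\eta$. If $\int h\,d\mu=0$, it lies in $\mathcal W_s$ and is therefore Gaussian.

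In the finite network, give each node its own copy of the primitive variables. Those with $k\ge1$ are its random numbers. We write $\mathbb E_t$ for conditioning on the past there as well.

**Proposition 1.** Under (A2) and (A3), there is a notion of convergence $F^n\to F$, for $F^n\in\mathcal H_n$ and $F\in\mathcal H$, with the following properties.

- **(C1)** It is linear, inner products converge, and changes of norm $o(1)$ do not affect it. Every $F$ is a limit.
- **(C2)** If $F^n\to F$, then $MF^n\to\mathbf MF$ and $\mathbb E_tF^n\to\mathbb E_tF$.
- **(C3)** A square-integrable function of the primitive variables, evaluated at each node, converges to itself.
- **(C4)** Suppose vector-valued $F^n\to F$ take values in a closed set. The law of $F^n$ at a uniformly chosen node converges to that of $F$, with second moments. Also $\varphi(F^n)\to\varphi(F)$ for every continuous $\varphi$ of linear growth on that set.
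- **(C5)** Every bounded sequence $G^n$ has a subsequence with a weak limit $G$, meaning that $\langle G^n,F^n\rangle\to\langle G,F\rangle$ whenever $F^n\to F$.

The proof is given in the Appendix.

Let $\mathcal T$ be the convex set of adapted $v=(z,y)\in\mathcal H^{2m}$ that satisfy (1), its initial condition, and $u(t)\in U$. An adapted control $u$ with values in $U$ determines one $v\in\mathcal T$ with $y=\mathbf Mz$. Put
$$
J_\infty(u)=\mathbb E\,c(\theta,v)+\langle z,S(\mathbf M)z\rangle.
$$
By (A1), both terms are Lipschitz on bounded sets and $J_\infty$ is strongly convex. It has a unique minimizer $u^*$, with trajectory $v^*$ and value $J^*$, and
$$
J_\infty(u)\ge J^*+\kappa\|u-u^*\|^2. \tag{5}
$$
The same facts hold for $J_n$.

**Proposition 2.** Under (A1)–(A3), $J_n^*\to J^*$, and the optimal controls converge to $u^*$.

*Proof.* If admissible controls converge, then so do their trajectories, by (C2)–(C4) and induction on $t$. Their costs converge by (C1) and (C4).

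Take a sequence converging to $u^*$. Apply $\mathbb E_t$ to its component at time $t$ and project on $U$. This gives admissible $\tilde u^n\to u^*$, so $\limsup J_n^*\le J^*$.

The optimal trajectories $v^n$ are therefore bounded. Pass to a subsequence that attains $\liminf J_n^*$ and has a weak limit $v$. Taking adjoints in (C2) and (C4) shows that $v$ is adapted, satisfies (1), and has $y=\mathbf Mz$. Choose $\tilde v^n\to v$ and let
$$
c^\delta(\theta,v)=\min\{c(\theta,v')+|v-v'|^2/\delta:\ u'(t)\in U\text{ for all }t\}.
$$
This function is convex and differentiable in $v$, and its gradient is jointly continuous with linear growth. At each node,
$$
c(\theta,v^n)\ge c^\delta(\theta,\tilde v^n)+\nabla c^\delta(\theta,\tilde v^n)^\top(v^n-\tilde v^n).
$$
The average of the last term tends to zero by (C4) and (C5). Likewise,
$$
\langle z^n,S(M)z^n\rangle\ge2\langle z^n,S(M)\tilde z^n\rangle-\langle\tilde z^n,S(M)\tilde z^n\rangle\to\langle z,S(\mathbf M)z\rangle.
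$$
Let $\delta\downarrow0$. Monotone convergence gives $u(t)\in U$ and $\liminf J_n^*\ge J_\infty(u)\ge J^*$. Finally, (5) for $J_n$ shows that the optimal controls are within $o(1)$ of $\tilde u^n$. ∎

### B. Matching one subsystem with the eigenvalues

The limit network still involves infinitely many Gaussian variables. We now reduce them to finitely many.

Let $\gamma(0),\dots,\gamma(T)$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $\xi$. A square-integrable $\mathbb R^d$-valued function $v$ of $(\xi,\gamma)$ splits as
$$
v=\bar v+\sum_{s=0}^T\big(C_s\gamma(s)+a_s\big),\qquad \bar v=\mathbb Ev,\quad C_s=\mathbb E[v\gamma(s)^\top]. \tag{6}
$$
Here $C_s\gamma(s)+a_s$ is the change in the conditional mean of $v$ when $(\xi(s),\gamma(s))$ is revealed. The *residual* $a_s$ is uncorrelated with $\gamma(s)$.

For $V=(V_0,\dots,V_T)$ with $V_s\in L^2(\mu;\mathbb R^{d\times d})$, put $\bar V_s=\int V_s\,d\mu$ and $\tilde V_s=V_s-\bar V_s$. We call the pair $(v,V)$ **matched** if, for every $s$,
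$$
\mathbb E[a_sa_s^\top]\preceq\bar V_s\bar V_s^\top,\qquad \int\tilde V_s\tilde V_s^\top d\mu\preceq C_sC_s^\top. \tag{7}
$$
The residual at the subsystem is thus covered by the mean response of the eigenvalues. The differences between eigenvalues are covered by the subsystem's linear response to $\gamma$.

Let $\mathcal L_s\supseteq\mathcal W_s$ be the closed span of the $X_\sigma$ of time $s$ other than $\xi(s)$. A *signal* is a sequence of standard Gaussian vectors $\gamma(s)\in\mathcal L_s^d$. For a signal, $(\xi,\gamma)$ has the law used above, and its part after time $t$ is independent of $\mathcal F_t$. Hence $\mathbb E[\,\cdot\mid\xi,\gamma]$ commutes with every $\mathbb E_t$ and maps $\mathcal T$ into itself.

**Lemma 1 (Realization).** Let $(v,V)$ be matched and $K\ge1$. There are signals $\gamma^{\mathbf k}$ and white vectors $\eta_s^{\mathbf k}\in\mathcal R_s^d$, indexed by $\mathbf k\in\{1,\dots,K\}^{T+1}$, such that
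$$
\Big\|\operatorname*{avg}_{\mathbf k}\Big[v(\xi,\gamma^{\mathbf k})-\bar v-\sum_sV_s(\mathbf M)\eta_s^{\mathbf k}\Big]\Big\|=O(K^{-1/2}). \tag{8}
$$

*Proof.* Fix $s$ and $k_0,\dots,k_{s-1}$, so that the signal before time $s$ has been chosen. Draw $\gamma^1$. For $k=1,\dots,K$, let $a^k$ be $a_s$ evaluated with $\gamma(s)=\gamma^k$, and set
$$
\eta^k=\bar V_s^+a^k+\nu^k,\qquad \gamma^{k+1}=C_s^+\tilde V_s(\mathbf M)\eta^k+\tilde\nu^k. \tag{9}
$$
The vectors $\gamma^1,\nu^k,\tilde\nu^k$ are linear in previously unused random numbers of time $s$. Their respective covariances are
$$
I,\qquad I-\bar V_s^+\mathbb E[a_sa_s^\top]\bar V_s^{+\top},\qquad I-C_s^+\Big(\int\tilde V_s\tilde V_s^\top d\mu\Big)C_s^{+\top}.
$$
These are positive semidefinite by (7).

Suppose that $\gamma^k$ is standard Gaussian in $\mathcal L_s^d$. Then $\Delta_sa^k=a^k$. For $X\in\mathcal W_s$, the pair $(X,\gamma^k)$ is jointly Gaussian and independent of $(\mathcal F_{s-1},\xi(s))$. The conditional mean of $X$ given the arguments of $a^k$ is therefore linear in $\gamma^k$, and $\mathbb E[Xa^k]=0$.

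So $a^k\in\mathcal R_s^d$, and $\eta^k$ is white in $\mathcal R_s^d$. It follows that $\tilde V_s(\mathbf M)\eta^k$ lies in $\mathcal W_s^d$ and has covariance $\int\tilde V_s\tilde V_s^\top d\mu$. Thus $\gamma^{k+1}$ is again standard Gaussian in $\mathcal L_s^d$. Put $\gamma^{\mathbf k}(s)=\gamma^{k_s}$ and $\eta_s^{\mathbf k}=\eta^{k_s}$.

By (7), $a^k$ lies in the range of $\bar V_s$, and $\tilde V_s(\mathbf M)\eta^k$ lies in the range of $C_s$. Hence
$$
a^k+C_s\gamma^k-V_s(\mathbf M)\eta^k=C_s(\gamma^k-\gamma^{k+1})+C_s\tilde\nu^k-\bar V_s\nu^k.
$$
Average over $k$. The first term on the right telescopes, and the others are independent and centered. Averaging over the remaining indices and summing over $s$ gives (8). ∎

**Lemma 2 (Compression).** For every $F\in\mathcal H^d$, there are a signal $\gamma$ and white vectors $\eta_s\in\mathcal R_s^d$ such that the pair
$$
v=\mathbb E[F\mid\xi,\gamma],\qquad V_s(\lambda)=\mathbb E[F_s(\lambda)\eta_s^\top]
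$$
is matched.

*Proof.* Write $\Delta_sF=b+g$, with $b=\int F_s\,d\mu\in\mathcal R_s^d$ and $g\in\mathcal W_s^d$. Choose $\eta_s$ so that the span of its entries contains those of $b$. Choose $\gamma(s)$ so that the span of its entries contains those of $g$.

The residual $a_s$ is the projection of $\Delta_sF$ on the functions of $(\xi,\gamma)$ orthogonal to $\gamma(s)$. This projection annihilates $g$. Therefore
$$
\mathbb Ea_sa_s^\top\preceq\mathbb Ebb^\top=\bar V_s\bar V_s^\top.
$$
Next, $g$ corresponds to $F_s(\lambda)-b$, so Bessel's inequality gives $\int\tilde V_s\tilde V_s^\top d\mu\preceq\mathbb Egg^\top$. Also $g$ is the projection of $\Delta_sF$ on the span of the entries of $g$, whereas $C_s\gamma(s)$ is its projection on a larger space. Hence $\mathbb Egg^\top\preceq C_sC_s^\top$. ∎

## IV. The main results: Value and synthesis of optimal control strategies

### A. The reduced problem and its dual

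Take $d=2m$. A *local trajectory* is a square-integrable process $v=(z,y)$, adapted to $(\xi,\gamma)$, that satisfies (1), its initial condition, and $u(t)\in U$. Its field $y$ is a decision variable.

An *eigenresponse* is a family $Z_s\in L^2(\mu;\mathbb R^{m\times2m})$, $0\le s\le T$, in which the rows of $Z_s$ belonging to times before $s$ vanish. We associate with it
$$
V_s(\lambda)=\begin{bmatrix}Z_s(\lambda)\\ \lambda Z_s(\lambda)\end{bmatrix}.
$$

**Problem 2.** Over local trajectories and eigenresponses such that $\bar y=\lambda_0\bar z$ and $(v,V)$ is matched, minimize
$$
\mathcal P(v,Z)=\mathbb E\,c(\theta,v)+\bar z^\top S(\lambda_0)\bar z+\sum_s\int\operatorname{Tr}[Z_s^\top SZ_s]\,d\mu.
$$

In the dual problem, the subsystem faces a random price $p$ and the eigenvalues face prices $Y_s(\lambda)$.

**Problem 3.** Over matched pairs $(p,Y)$, maximize
$$
\begin{aligned}
\mathcal D(p,Y)={}&\inf_v\mathbb E\big[c(\theta,v)-p^\top v\big]+\inf_{\zeta\in\mathbb R^m}\big[\zeta^\top S(\lambda_0)\zeta+\bar p^\top(\zeta,\lambda_0\zeta)\big]\\
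&+\inf_Z\sum_s\int\operatorname{Tr}\big[Z_s^\top SZ_s+Y_s^\top V_s\big]d\mu.
\end{aligned}
$$
The infima range over all local trajectories and all eigenresponses, with no constraint between them.

**Theorem 1.** Under (A1)–(A3), Problems 2 and 3 have optimal solutions, and
$$
\lim_{n\to\infty}J_n^*=\min\mathcal P=\max\mathcal D. \tag{10}
$$
Moreover, the joint law of the data and the optimal control at a uniformly chosen node converges to the law of $(\xi,u)$ under any minimizer of Problem 2.

*Proof.* By Proposition 2, it suffices to compare both problems with $J^*$.

*Step 1: Every feasible point has $\mathcal P\ge J^*$.* Apply Lemma 1 to $(v,V)$. Let $v^{\mathbf k}=v(\xi,\gamma^{\mathbf k})$, and let hats denote averages over $\mathbf k$. Then $\hat v\in\mathcal T$, and strong convexity gives
$$
\mathbb E\,c(\theta,\hat v)+\kappa\operatorname*{avg}_{\mathbf k}\|u^{\mathbf k}-\hat u\|^2\le\mathbb E\,c(\theta,v).
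$$
Put $z'=\bar z+\sum_sZ_s(\mathbf M)\hat\eta_s$. Since $\mathbb E\hat\eta_s\hat\eta_s^\top\preceq I$, formula (4) bounds $\langle z',S(\mathbf M)z'\rangle$ by the last two terms of $\mathcal P$.

By (8), $\hat v=(z',\mathbf Mz')+O(K^{-1/2})$. In particular, $\hat y-\mathbf M\hat z=O(K^{-1/2})$. Induction on $t$ shows that the true trajectory of $\hat u$ is within $O(K^{-1/2})$ of $\hat v$. Applying (5) to $\hat u$, we obtain
$$
J^*+\kappa\operatorname*{avg}_{\mathbf k}\|u^{\mathbf k}-u^*\|^2\le\mathcal P(v,Z)+O(K^{-1/2}). \tag{11}
$$
Let $K\to\infty$.

*Step 2: Some feasible point has $\mathcal P\le J^*$.* Apply Lemma 2 to $v^*=(z^*,\mathbf Mz^*)$. The resulting $v$ is a local trajectory with $\bar y=\lambda_0\bar z$. Since $v_s^*(\lambda)=(z_s^*(\lambda),\lambda z_s^*(\lambda))$, the resulting $V$ comes from the eigenresponse $Z_s(\lambda)=\mathbb E[z_s^*(\lambda)\eta_s^\top]$. Jensen's inequality for $c$ and Bessel's inequality in (4) give $\mathcal P\le J^*$.

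*Step 3: Every matched pair has $\mathcal D\le J^*$.* Apply Lemma 1 to $(p,Y)$. For each $\mathbf k$, test the three infima with
$$
v=\mathbb E[v^*\mid\xi,\gamma^{\mathbf k}],\qquad \zeta=\mathbb Ez^*,\qquad Z_s(\lambda)=\mathbb E[z_s^*(\lambda)(\eta_s^{\mathbf k})^\top].
$$
The same two inequalities give
$$
\mathcal D(p,Y)\le J^*-\Big\langle p(\xi,\gamma^{\mathbf k})-\bar p-\sum_sY_s(\mathbf M)\eta_s^{\mathbf k},\ v^*\Big\rangle.
$$
Average over $\mathbf k$, use (8), and let $K\to\infty$.

*Step 4: Some matched pair has $\mathcal D\ge J^*$.* For adapted $e\in\mathcal H^{2m}$, let $\Psi(e)$ be the infimum of $\mathbb Ec(\theta,v)+\langle z',S(\mathbf M)z'\rangle$ over $v\in\mathcal T$ and adapted $z'$ with $(z',\mathbf Mz')-v=e$.

The function $\Psi$ is convex and nonnegative, and $\Psi(0)=J^*$. It is bounded on the unit ball, because we may keep $u=u^*$ and solve the constraints forward in time. It therefore has a subgradient $-p^*$ at zero. For all $v\in\mathcal T$ and adapted $z'$,
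$$
\mathbb E\,c(\theta,v)+\langle z',S(\mathbf M)z'\rangle+\langle p^*,(z',\mathbf Mz')-v\rangle\ge J^*. \tag{12}
$$
Apply Lemma 2 to $p^*$, obtaining $\gamma$, $\eta_s$ and a matched pair $(p,Y)$. In (12), take any local trajectory $v(\xi,\gamma)$ and $z'=\zeta+\sum_sZ_s(\mathbf M)\eta_s$. The left side becomes the sum of the three expressions minimized in $\mathcal D(p,Y)$. This proves (10).

Finally, for a minimizer of Problem 2, (11) makes $u^*$ a limit of controls $u^{\mathbf k}$. Each $(\xi,u^{\mathbf k})$ has the law of $(\xi,u)$, so $(\xi,u^*)$ does too. The last assertion follows from Proposition 2 and (C4). ∎

**Remark 1.** Suppose that $\mu$ has $L$ atoms. Then $Z$ consists of $L(T+1)$ matrices of size $m\times2m$. For given prices, evaluating $\mathcal D$ requires one single-subsystem control problem and $L+1$ decoupled quadratic problems. This is the counterpart of the decomposition in [1].

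**Remark 2.** The constraints (7) are not convex in the displayed variables, so the absence of a duality gap is part of the result. Any feasible point of Problem 2 bounds the limit from above, and any matched pair of prices bounds it from below.

### B. Implementation of the optimal strategy

A minimizer of Problem 2 defines the following protocol. At time $s$:

1. Each subsystem draws its own $\gamma^1$.
2. The subsystems perform $k_s-1$ iterations of (9), with $M$ in place of $\mathbf M$. Each evaluates $a_s$ on its own data and signals.
3. Each subsystem stores its last iterate as $\gamma_i(s)$ and applies the control law of Problem 2 to its own history of $(\xi_i,\gamma_i)$.

Communication occurs only in the filter $\tilde V_s(M)$.

**Theorem 2.** Assume (A1), and fix a minimizer of Problem 2 and $0<\varepsilon\le1$. One can choose $k_0,\dots,k_T=O(\varepsilon^{-4})$, and replace each use of a local map by a Lipschitz approximation and each filter by a polynomial, so that the protocol is admissible and
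$$
\limsup_{n\to\infty}\big[J_n(u)-J_n^*\big]\le\varepsilon
$$
on every network sequence satisfying (A2) and (A3). These choices depend on the network only through $(\mu,\lambda_0)$. If $\mu$ has $L$ atoms, the polynomials can have degree less than $L$.

*Proof.* In the limit network, the protocol produces $u^{\mathbf k}$. By (11), some $\mathbf k$ satisfies $\|u^{\mathbf k}-u^*\|=O(K^{-1/4})$. Its excess cost is at most $\varepsilon/2$ for a suitable $K=O(\varepsilon^{-4})$.

This control is computed by finitely many operations. On its actual input, each measurable local map can be approximated in $L^2$ by a Lipschitz map. For the control laws, follow that map by projection on $U$. Each filter acts on a white vector in $\mathcal R_s^d$, so it can be approximated by a polynomial in $L^2(\mu)$. With $L$ atoms, interpolation is exact.

Make these replacements from the last operation to the first. At each step the later operations are already Lipschitz on $\mathcal H$, so the total change in cost can be kept below $\varepsilon/2$. By (C2)–(C4), the output of the modified protocol on $M_n$ converges to its output on $\mathbf M$. The costs converge as in Proposition 2. ∎

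## V. Necessity of the assumptions

**Theorem 3.** Let $M_n$ be symmetric with $\|M_n\|\le1$, and fix $(\mu,\lambda_0)$. If (10) holds for every model satisfying (A1), then (A2) and (A3) hold.

*Proof.* Let $M_n'$ satisfy (A2) and (A3), as in item 4 of Section II-D. By Theorem 1, the two sequences have the same limiting costs.

Take $T=0$, $U=\mathbb R$, $Q_0=0$, $R_0=1$ and $r=1+ah$, where $h$ is a polynomial. Let $\theta=(\epsilon,\omega)$ consist of two independent uniform signs, and let
$$
c=(1+b\epsilon)u^2-2\omega u+4.
$$
For small real $a,b$, (A1) holds. With $H=h(M)$ and $N=\operatorname{diag}(\epsilon_i)$,
$$
J_n^*=4-\tfrac1n\mathbb E\operatorname{Tr}(2I+aH+bN)^{-1}.
$$
If instead $\omega\equiv1$ and $b=0$, then $J_n^*=4-\frac1n\mathbf 1^\top(2I+aH)^{-1}\mathbf 1$.

These functions are analytic and uniformly bounded in a complex neighborhood of the origin. By Montel's theorem, each Taylor coefficient differs by $o(1)$ between $M_n$ and $M_n'$. The second model, with $h(\lambda)=\lambda$, gives $\frac1n\mathbf 1^\top M^k\mathbf 1\to\lambda_0^k$. The cases $k=1,2$ give (A2).

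In the first model, the coefficient of $a$ gives $\frac1n\operatorname{Tr}h(M)\to\int h\,d\mu$. The coefficient of $a^2b^2$ is proportional to $\frac1n(4\operatorname{Tr}H^2+2\sum_iH_{ii}^2)$. Hence $\sum_iH_{ii}^2=o(n)$ whenever $\int h\,d\mu=0$. The diagonal of every polynomial in $M$ is thus asymptotically constant in mean square.

Now take $h=\lambda^k-\mu_k$ and consider the coefficient of $a^4b^4$. Since $N^2=I$, each non-alternating product contributes a term $\frac1n\sum_i(H^j)_{ii}(H^{4-j})_{ii}$ with $0\le j\le4$. These terms have the same limits for both sequences. The two alternating products each have expected trace
$$
\mathbb E\operatorname{Tr}(NH)^4=\sum_{i,j}H_{ij}^4+2\sum_{i,j}H_{ii}H_{ij}^2H_{jj}-2\sum_iH_{ii}^4=\sum_{i,j}H_{ij}^4+o(n).
$$
This is $o(n)$ for $M_n'$, and hence for $M_n$. This proves (A3). ∎

**Remark 3.** Convexity cannot be dropped, for a reason familiar from spin glasses [22]. Take $T=0$, $U=\{\pm1\}$ and cost $1+\frac1nu^\top(I+M)u$.

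The matrices $M=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes k}$ satisfy (A2) and (A3) with $\mu=\frac12(\delta_{-1}+\delta_1)$ and $\lambda_0=1$. They have a sign vector with eigenvalue $-1$, so the optimal cost is $1$.

Take instead generic eigenvectors with eigenvalues $\pm1$ and the same $(\mu,\lambda_0)$. A fixed sign vector has cost at most $1+\delta$ with probability at most $(C\delta)^{n/5}$, by the tail of the beta distribution. For small $\delta$, a union bound shows that the optimum exceeds $1+\delta$ with high probability.

## VI. Illustrative examples

### A. Two eigenvalues and constrained subsystems

Let $\mu=(1-\beta)\delta_0+\beta\delta_1$ with $0<\beta<1$. Suppose the states are scalar and the only coupling is the terminal cost $\frac1n|Mx(T)|^2$. The local costs and input constraints are otherwise arbitrary within (A1).

In Steps 1 and 2 of Theorem 1, it now suffices to apply the lemmas to $x(T)$, with $d=1$. At stage $s$ we minimize $\beta Z_s(1)^2$ subject to
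$$
|\bar Z_s|\ge\|a_s\|,\qquad \beta(1-\beta)\big(Z_s(0)-Z_s(1)\big)^2\le C_s^2.
$$
Eliminating $Z$ gives
$$
\lim J_n^*=\min\Big\{\mathbb Ec+\lambda_0^2\,(\mathbb Ex(T))^2+\sum_{s=0}^T\big(\sqrt\beta\,\|a_s\|-\sqrt{1-\beta}\,|C_s|\big)_+^2\Big\}.
$$
The minimum is over controls of one subsystem with a scalar signal, and $a_s,C_s$ come from (6) applied to $x(T)$.

The network charges separately for each revision of the forecast of $x(T)$. A revision is free exactly when the linear response to the signal accounts for at least a fraction $\beta$ of its variance. Expressions of this type appear for static problems in [11].

### B. Random prices and coupled Riccati equations

Let $A,B,D,E$ be constant and $U=\mathbb R$. Let the $w(t)$ be independent and centered, with covariances $\Sigma_t$. Take $c_t=\rho(t)u(t)^2$, where the prices $\rho(t)$ are i.i.d. in a compact subset of $(0,\infty)$ and independent of $w$. Both $\rho(t)$ and $w(t)$ are functions of $\xi(t)$.

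Put $A_\lambda=A+\lambda D$, $B_\lambda=B+\lambda E$ and $P_{T+1}=0$, and define backward
$$
\begin{aligned}
H_t(\lambda)&=r(\lambda)R_t+B_\lambda^\top P_{t+1}B_\lambda,\\
P_t(\lambda)&=q(\lambda)Q_t+A_\lambda^\top P_{t+1}A_\lambda-\frac{A_\lambda^\top P_{t+1}B_\lambda B_\lambda^\top P_{t+1}A_\lambda}{\hat\rho_t+H_t(\lambda)},
\end{aligned}
$$
where $\hat\rho_t>0$ and $\hat H_t\ge0$ solve
$$
\int\frac{d\mu}{\hat\rho_t+H_t}=\mathbb E\frac1{\rho+\hat H_t}=\frac1{\hat\rho_t+\hat H_t}. \tag{13}
$$
These equations express each unknown continuously through the other, with $\hat\rho_t$ between the extreme prices. So a solution exists. Under (A1)–(A3), we claim that
$$
\lim J_n^*=\sum_t\int\operatorname{Tr}[P_t(\lambda)\Sigma_t]\,d\mu.
$$

Use dynamic programming in the limit network, and drop the index $t$. Each step minimizes $\langle u,(\rho+H(\mathbf M))u\rangle+2\langle f,u\rangle$, where $f$ is a function of $\mathbf M$ applied to $x(t)$. It suffices to show that the minimum is $\langle f,u^0\rangle$, where $u^0=-(\hat\rho+H(\mathbf M))^{-1}f$.

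By (13), both $\tau=(\rho-\hat\rho)/(\rho+\hat H)$ and $h=(H-\hat H)/(H+\hat\rho)$ have mean zero. If $\hat H>0$, they lie in $(-\hat\rho/\hat H,1)$ and $[-\hat H/\hat\rho,1)$. Hence $\mathbb E\tau^2<\hat\rho/\hat H$ and $\int h^2d\mu\le\hat H/\hat\rho$. If $\hat H=0$, then $h=0$ almost everywhere.

The variable $\tau$ is independent of the $\sigma$-field generated by $\mathcal F_{t-1}$, $w(t)$ and $\mathcal W$. Every function of $\mathbf M$ applied to $x(t)$ is measurable for that $\sigma$-field. It follows that $g\mapsto h(\mathbf M)[\tau(u^0+g)]$ is a strict contraction of $\mathbb E_t\mathcal W$.

Let $g$ be its fixed point, and put $a=-\tau(u^0+g)$ and $u=u^0+a+g$. Then
$$
\rho u=\hat\rho(u^0+g)-\hat Ha,\qquad H(\mathbf M)(a+g)=\hat Ha-\hat\rho g.
$$
Adding gives $(\rho+H(\mathbf M))u=-f$, so the minimum is $\langle f,u\rangle$. Independence gives $\langle f,a\rangle=0$ and $\langle f,g\rangle=-\langle h(\mathbf M)f,a\rangle=0$. This proves the claim.

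There is thus still one Riccati recursion per eigenvalue, and the recursions share one effective price per time step. Equation (13) is the coherent potential equation [23], known in free probability as subordination [24]. With a deterministic price, $\hat\rho_t=\rho$, and we recover the discrete-time form of the equations in [1].

### C. A special case: mean-field coupling

If $\mu=\delta_0$, there are no derived symbols and $\mathbf MF=\lambda_0\mathbb EF$. The limit is the usual mean-field control problem with $y=\lambda_0\mathbb Ez$, and no signal is needed.

## VII. Conclusion

On delocalized networks with asymptotically constant row sums, the spectrum determines the limiting optimal cost even when the subsystems are heterogeneous, constrained and subject to convex non-quadratic costs. The limit is given by one subsystem and one response per eigenvalue, matched through (7). Its solution yields a protocol whose number of exchanges does not depend on the network size.

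The results are asymptotic, and we give no rate in $n$. The signal dimension grows linearly with the horizon, and we do not bound the numerical cost of solving Problem 2. Continuous time, infinite horizons and nonlinear dynamics remain open.

## Appendix

### A. Preliminary properties of graph sums

Graphs here are connected and may have loops and multiple edges. A bridgeless graph can be built from any of its vertices by adding *ears*: paths or cycles whose ends are old and whose inner vertices are new. A *cactus* is a graph in which every edge lies on exactly one cycle.

Given a symmetric $n\times n$ matrix $A_e$ on each edge of a graph $\Gamma$, put
$$
W(\Gamma)=\frac1n\sum_\phi\prod_{e=ab}(A_e)_{\phi(a)\phi(b)},
$$
where $\phi$ maps the vertices to $\{1,\dots,n\}$. Let $W^\circ(\Gamma)$ be the same sum over injective $\phi$.

**Lemma 3** (after [20]). If $\Gamma-e$ is connected and bridgeless, then
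$$
|W(\Gamma)|\le\frac1n\sum_i\max_j|(A_e)_{ij}|\prod_{e'\ne e}\|A_{e'}\|.
$$

*Proof.* Fix the index $i$ at one end $o$ of $e$, and treat $(A_e)_{i\,\cdot}$ as a weight at the other end. We express the remaining sum as an entry of a product of operators.

Build $\Gamma-e$ from $o$ by ears, and give $o$ the time interval $[0,1]$. For each ear, choose two different instants inside the intervals of its ends. Travel along the ear from the earlier instant to the later one, pausing at each inner vertex. The pause is that vertex's interval. Keep all departure and arrival instants distinct.

At each instant, take the tensor product of one copy of $\mathbb R^n$ for each vertex present and each edge in transit. A departure duplicates the vertex's index by the isometry $\mathbf e_j\mapsto\mathbf e_j\otimes\mathbf e_j$, or hands over its copy if its interval ends. The edge's matrix is then applied. An arrival applies the adjoint of the duplication, or hands over the copy if an interval begins. The weight acts as a diagonal matrix.

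The sum is the $(i,i)$ entry of the chronological product of these operators. The product of their norms is at most $\max_j|(A_e)_{ij}|\prod_{e'\ne e}\|A_{e'}\|$. ∎

**Lemma 4.** Assume (A3). Let $\Gamma$ be bridgeless, with $A_e=h_e(M)$ for polynomials satisfying $\int h_e\,d\mu=0$.

(a) If $\Gamma$ has a loop or is not a cactus, then $W^\circ(\Gamma)\to0$.

(b) If $\Gamma$ is a tree with every edge doubled, then $W^\circ(\Gamma)\to\prod\int h_eh_{e'}\,d\mu$, the product being over the pairs of parallel edges.

*Proof.* For any polynomial $h$, put $\bar h=\int h\,d\mu$. Assumption (A3) gives
$$
\frac1n\sum_i\max_j|h(M)_{ij}-\bar h\delta_{ij}|\to0.
$$
Call an edge *removable* if Lemma 3 applies to it. Its matrix $h(M)$ can then be replaced by $\bar hI$ with error $o(1)$. Identifying vertices preserves bridgelessness and removability.

By inclusion–exclusion, $W^\circ(\Gamma)$ is a fixed linear combination of the sums $W$ of quotients of $\Gamma$. Loops are removable, so this settles the case of a loop.

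If $\Gamma$ is not a cactus, it has distinct vertices $a,b$ joined by three edge-disjoint paths. Let $W^{ab}(\Gamma)=W(\Gamma)-W(\Gamma/ab)$ be the sum restricted to $\phi(a)\ne\phi(b)$. Then $W^\circ(\Gamma)$ is a linear combination of the sums $W^{ab}$ of quotients that keep $a$ and $b$ distinct.

We show that $W^{ab}\to0$ for all such graphs and arbitrary polynomial labels, by induction on the number of edges.

- If there is a removable edge, replace its matrix by $\bar hI$. The result is zero if the edge joins $a$ to $b$. Otherwise it is a constant times the sum for a smaller graph of the same kind.
- If there is none, the last ear has an inner vertex. This vertex has degree two, so it is neither $a$ nor $b$. Summing over its index merges two edges and multiplies their labels.

This proves (a). For (b), summing over a leaf produces a loop labelled $h_eh_{e'}$, which may be replaced by its integral. Repeating shows that $W(\Gamma)$ has the stated limit. Every proper quotient has a loop or is not a cactus, so $W(\Gamma)-W^\circ(\Gamma)\to0$ by (a). ∎

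### B. Words as arrays on the network

A word $\alpha$ defines a rooted tree. The root carries the normalized Hermite product of the primitive symbols of $\alpha$. Each occurrence of a derived symbol $[j,\beta]$ gives an edge, labelled $p_j$, to the root of a copy of the tree of $\beta$. Since $\beta$ is proper, every non-root vertex has at least two children or carries a nonconstant Hermite product.

Let $|\operatorname{Aut}\alpha|$ count the automorphisms that preserve the root and the labels. Define a linear map $\Phi_n$ from polynomials in the $X_\sigma$ to $\mathcal H_n$ by
$$
(\Phi_ne_\alpha)_i=|\operatorname{Aut}\alpha|^{-1/2}\sum_{\substack{\phi\text{ injective}\\ \phi(\text{root})=i}}\ \prod_{e=ab}p_e(M)_{\phi(a)\phi(b)}\prod_a\chi_a(\phi(a)).
$$
Here $\chi_a(j)$ is the Hermite product at $a$, evaluated on the variables of node $j$. Injectivity and independence give $\mathbb E_t\Phi_n=\Phi_n\mathbb E_t$.

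**Lemma 5.** Assume (A3).

(a) For any words $\alpha_1,\dots,\alpha_k$, we have $\frac1n\sum_i\mathbb E\prod_l(\Phi_ne_{\alpha_l})_i\to\mathbb E\prod_le_{\alpha_l}$.

(b) For proper $\alpha$ and $j\ge1$, we have $\|p_j(M)\Phi_ne_\alpha-\Phi_nX_{[j,\alpha]}\|\to0$. If a polynomial $h$ vanishes $\mu$-almost everywhere, then $\|h(M)\Phi_ne_\alpha\|\to0$.

*Proof.* (a) Expand the product according to which vertices of different trees receive the same index. Each such gluing gives a graph $\Gamma$. It contributes $W^\circ(\Gamma)$ times a weight, the expectation of its Hermite factors.

Suppose the weight is nonzero. Then an unglued non-root vertex has at least two children, and hence degree at least three. In particular, every non-root leaf is glued to another tree. It can be reached from the root through either tree, so $\Gamma$ is bridgeless. It has no loops, and by Lemma 4 we may assume that it is a cactus.

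Take a cycle of length $\ell$. Deleting its edges leaves its vertices in different components, and $\ell-1$ of these miss the root. Let $w$ be the cycle vertex in one of them.

If only one tree visited $w$, its component would be a bridgeless part of that tree, hence a single vertex. Then $w$ would be unglued and of degree two, which is excluded. So at least two trees visit $w$, and each enters it by its own edge of the cycle. It follows that $2(\ell-1)\le\ell$.

Thus every cycle has length two, and exactly two trees visit each non-root vertex. The gluing therefore pairs branches at the root that belong to different trees, and identifies paired branches isomorphically.

By Lemma 4(b) and orthonormality, a pair contributes $1$ if its isomorphism preserves the labels, and $0$ otherwise. Two copies of $[j,\beta]$ have $|\operatorname{Aut}\beta|$ such isomorphisms. If $\alpha_\sigma$ is the multiplicity of $\sigma$ in $\alpha$, then
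$$
|\operatorname{Aut}\alpha|=\prod_{\sigma=[j,\beta]}\alpha_\sigma!\,|\operatorname{Aut}\beta|^{\alpha_\sigma}.
$$
So the factors $|\operatorname{Aut}\beta|$ cancel. What remains is Wick's formula for normalized Hermite polynomials in the derived variables, multiplied by the expectation of the factors at the root. This equals $\mathbb E\prod_le_{\alpha_l}$.

(b) In $(p_j(M)\Phi_ne_\alpha)_i$, the terms in which no vertex of $\alpha$ has index $i$ add up to $(\Phi_nX_{[j,\alpha]})_i$. Each remaining group of terms identifies one vertex of $\alpha$ with the new root. This creates a graph with exactly one cycle $C$, which passes through the root.

Expand the squared norm of such a group over gluings of two copies. As before, a gluing of nonzero weight is bridgeless. If $C$ is a loop, Lemma 4(a) applies.

Otherwise, suppose the gluing is a cactus, and let $w$ be a non-root vertex of $C$ in the first copy. The second copy is connected, contains the root, and uses no edge of this cycle. After the cycle's edges are deleted, it therefore misses the component of $w$. That component is a bridgeless forest, hence a single vertex. So $w$ is unglued and of degree two, which is excluded. The gluing is not a cactus, and its contribution vanishes.

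This argument, and the computation of the second moment in (a), remain valid with any centered polynomial $h$ on the new edge. They give $\|h(M)\Phi_ne_\alpha\|^2\to\int h^2d\mu$, which proves the last assertion. ∎

### C. Proof of Proposition 1

Say that $F^n\to F$ if, for every $\delta>0$, there is a polynomial $P$ with
$$
\|F-P\|<\delta\qquad\text{and}\qquad\limsup_n\|F^n-\Phi_nP\|<\delta.
$$

By Lemma 5(a), $\Phi_n$ preserves inner products in the limit. Density of the polynomials and a diagonal argument give (C1).

For (C5), choose a subsequence along which every $\langle G^n,\Phi_ne_\alpha\rangle$ converges. The limits define a bounded linear functional on $\mathcal H$, and its representative is $G$.

Modulo a polynomial that vanishes $\mu$-almost everywhere, $\lambda p_j$ is a finite combination of the $p_k$. Lemma 5(b) therefore gives $\|M\Phi_ne_\alpha-\Phi_n\mathbf Me_\alpha\|\to0$ for every nonempty word. For the empty word, this is (A2). Since $M$, $\mathbf M$ and $\mathbb E_t$ are contractions, (C2) follows.

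On polynomials in the primitive variables, $\Phi_n$ is evaluation at each node, which is an isometry. This gives (C3).

For (C4), let $X$ be a finite list of the $X_\sigma$. By Lemma 5(a), $\Phi_nX$ at a uniformly chosen node converges to $X$ in all moments, and hence in law. Expanding the square also gives $\|\Phi_n(P(X))-P(\Phi_nX)\|\to0$ for every polynomial $P$. Approximating $F$ by polynomials now proves convergence of laws with second moments.

If $\psi$ is continuous with polynomial growth, then $\|(\psi-P)(\Phi_nX)\|\to\|(\psi-P)(X)\|$. Hence $\psi(\Phi_nX)\to\psi(X)$. Taking $\psi=\varphi\circ P$, with $P$ close to $F$, proves $\varphi(F^n)\to\varphi(F)$ for Lipschitz $\varphi$.

Finally, approximate a continuous $\varphi$ of linear growth by Lipschitz functions in $L^2$ of the law of $F$. The approximation errors at $F^n$ converge to the error at $F$, because the laws converge with second moments. This completes the proof. ∎
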